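\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{problemA}{Problem (P1)}
\newtheorem*{problemB}{Problem (P2)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\fB}{\mathfrak B}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sX}{\mathsf X}
\newcommand{\sH}{\mathsf H}
\newcommand{\sa}{\mathsf a}
\newcommand{\se}{\mathsf e}

\begin{document}
\title{Social Optima in Linear Quadratic Graphon Field Control with Correlated Noise: When Own-State Information Suffices}
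\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study the scalar, finite horizon social control problem of Xu, Gou and Huang, in which $N$ agents interact through a weighted graph and are driven by correlated Brownian motions. Each agent observes its own state and $d$ public linear combinations of the noises. Their asymptotic optimality theorem requires the average variance of the non-public noise to vanish. We remove this requirement. For every correlation matrix, the loss per agent of their strategies is at most a constant times the sum of the squared model error and the top eigenvalue of the normalized non-public covariance. This eigenvalue is at most $1/(d+1)$ when the leading principal components are public. Suppose next that it is at most a fixed multiple of each agent's non-public variance, which is automatic for $d=0$. We then determine, up to constant factors, the least loss over all strategies, nonlinear ones included, and we give a necessary and sufficient moment condition for this loss to vanish as $N\to\infty$. For $d=0$ and convergent data, the condition involves only the coefficients and the two limit graphons. When it holds, linear own-state strategies computed from the limit data are asymptotically socially optimal.
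\end{minipage}
\end{center}

\section{Introduction}

In a large cooperative population, the socially optimal control of one agent usually depends on the states of all the others. Mean field theory replaces it by a rule that uses little information and is nearly as good. For linear quadratic (LQ) models this goes back to Huang, Caines and Malham\'e \cite{HCM}. Huang and Yang \cite{HY} bounded the resulting loss per agent by $O(1/N)$, and Bayraktar and Jian \cite{BJ} studied uniform-in-time convergence under common noise.

Graphons \cite{Lovasz} extend this approach to heterogeneous interactions. Gao and Caines \cite{GC} used them to control deterministic networks, and Dunyak and Caines \cite{DC} treated centralized control under correlated noise. Cao and Lauri\`ere \cite{CL} obtained approximately optimal controls for graphon mean field control with independent noises. Recently, Chen and Shi \cite{CS} did so for LQ models with independent individual noises and a common Brownian motion on which the controls may depend. Without passing to a limit, Jackson and Lacker \cite{JL} gave sharp upper bounds on the loss of own-state controls for convex costs, uncoupled dynamics and independent noises. They name coupled dynamics and common noise as cases that their method does not reach \cite[Section 1.4]{JL}. Bayraktar and Kara \cite{BK} considered a different model, in which all agents observe a common hidden state through noisy channels.

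The closest work is that of Xu, Gou and Huang \cite{XGH}, whose model we use. They let every agent observe its own state and the first $d$ principal components of the noise. Their Theorem 5.1 states that certain strategies lose $o(1)$ per agent, provided that the data converge and that the eigenvalues of the correlation matrix $Q_N$ satisfy
\begin{equation}\label{tail}
\frac1N\sum_{j>d}\lambda_j^{Q_N}\longrightarrow0 .
\end{equation}
Condition \eqref{tail} says that asymptotically all the noise is public, so it excludes even independent noises. Strategies that use the agent's own state alone are left open in \cite[Section 7]{XGH}. We know of no earlier criterion that decides, for a general correlation matrix, whether such strategies can be asymptotically optimal.

The difficulty is that correlation acts in two directions. It keeps the graphon field random, but it also makes an agent's state informative about that field. In addition, agents can signal to each other through the coupled dynamics, so one may not assume that optimal strategies are linear \cite{Wit}. We construct a linear estimator whose error is orthogonal to the agent's own noise, and we show that signalling can reduce the resulting loss by at most a constant factor. The use of information inequalities for constant factor bounds in decentralized control comes from work such as \cite{GPS,PS}. Measuring the loss by an error in estimating the centralized control also underlies \cite{JL}.

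This paper makes three contributions. First, Theorem \ref{thm1} bounds the loss of the strategies of \cite{XGH} for every $N$ and every $Q_N$. The bound is quadratic in the model error, and it replaces the sum in \eqref{tail} by its first term. Second, Theorems \ref{thm2} and \ref{thm3} give the order of the least loss over all decentralized strategies, and a necessary and sufficient condition for it to vanish. These two theorems need a nondegeneracy condition, Assumption \ref{ass1}, which always holds for $d=0$. Third, Theorem \ref{thm4} answers the own-state question for convergent graphs, correlation matrices and initial states. Whenever asymptotic optimality is possible, it is attained without knowledge of the finite graph or of $Q_N$.

Section 2 collects two tools and Section 3 states the problem. Section 4 decomposes the centralized control. Section 5 contains the main theorems, Section 6 treats the own-state case, and Section 7 concludes.

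\medskip\noindent
\emph{Notation}: $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\cdot|_N=N^{-1/2}|\cdot|$. The coordinate vectors are $e_i$. We write $\|\cdot\|_2$ for $L^2$ norms, $\|\cdot\|_{op}$ for operator norms, and $|a\wedge a'|^2=|a|^2|a'|^2-\langle a,a'\rangle^2$. The space $\cA=C^2[-1,1]$, with norm $\|f\|=\sum_{j=0}^2\|f^{(j)}\|_\infty/j!$, is a Banach algebra in which polynomials are dense. Its variable is $\lambda$, its dual is $\cA^*$, and $\delta_0(f)=f(0)$. Constants $C$ depend only on the coefficients $A,B,b,\sigma,Q,Q_T,R,\Gamma,T$ below. Constants $C_\Lambda$ may also depend on $\Lambda$.

\section{Preliminaries}

\subsection{Graphs, graphons and functions of graphon operators}

A graphon is a symmetric measurable function $M:[0,1]^2\to[-1,1]$. We identify it with its integral operator, a compact self-adjoint contraction of $L^2[0,1]$. Let $P_1,\dots,P_N$ be the consecutive intervals of length $1/N$ in $[0,1]$. A vector $y\in\R^N$ defines the step function $y^{[N]}$ equal to $y_i$ on $P_i$. A symmetric matrix $M_N=[m_{ij}]$ with $|m_{ij}|\le1$ defines a step graphon $M^{[N]}$ in the same way. Put
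$$K=M_N/N,\qquad (\Upsilon\phi)_i=N\int_{P_i}\phi(\alpha)\,d\alpha .$$
Then $|Ke_i|^2\le1/N$ and $\|K\|_{op}\le|K|\le1$. Moreover,
\begin{equation}\label{step}
\|y^{[N]}\|_2=|y|_N,\qquad \Upsilon y^{[N]}=y,\qquad |\Upsilon\phi|_N\le\|\phi\|_2,\qquad (f(K)y)^{[N]}=f(M^{[N]})y^{[N]}.
\end{equation}

\begin{lemma}\label{calc}
Let $f\in\cA$.
\begin{enumerate}
\item[(i)] $|(f(K)-f(0)I)e_i|\le N^{-1/2}\|f\|$. Hence $|(f(K)y)_i|\le\|f\|(|y_i|+|y|_N)$.
\item[(ii)] $\|f(S)-f(S')\|_{op}\le C\|f\|\,\|S-S'\|_{op}$ for self-adjoint contractions $S,S'$ of a Hilbert space.
\item[(iii)] If these contractions act on $\R^N$, and $H$ is a matrix with $N$ rows and $|H|_N\le1$, then
$$\frac1N\sum_i\sup_{\|f\|\le1}|H^\top(f(S)-f(S'))e_i|^2\le C\|S-S'\|_{op}^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $f(\lambda)-f(0)=\lambda g(\lambda)$ with $\|g\|_\infty\le\|f\|$. The rest is the classical Fourier argument. After extending $f$ to a $C^2$ function supported in $[-2,2]$, we have $f(\lambda)=\int\hat f(\xi)e^{\mathrm i\xi\lambda}d\xi$ with $\int(1+\xi^2)^2|\hat f|^2d\xi\le C\|f\|^2$. Duhamel's formula shows that $E_\xi=e^{\mathrm i\xi S}-e^{\mathrm i\xi S'}$ has norm at most $|\xi|\,\|S-S'\|_{op}$. The Cauchy--Schwarz inequality now gives (ii). It also bounds the $i$th supremum in (iii) by $C\int(1+\xi^2)^{-2}|H^\top E_\xi e_i|^2d\xi$. Finally, $\sum_i|H^\top E_\xi e_i|^2\le N\|E_\xi\|_{op}^2$.
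\end{proof}

\subsection{An entropy inequality for Brownian motion}

Let $W$ be a standard multidimensional Brownian motion on $[0,T]$ and let $a$ be progressively measurable. The relative entropy of the law of $W+\int_0^\cdot a_s\,ds$ with respect to Wiener measure is at most $\frac12\E\int_0^T|a_s|^2ds$. This inequality goes back to F\"ollmer; see \cite[Proposition 1]{Lehec}.

\begin{lemma}\label{entropy}
Let $W=(W^0,W^1)$ be a standard Brownian motion and $\mathbf n$ a unit vector. Let $O_t=\mathbf n\cdot W^1_t+\int_0^t\chi_s\,ds$, where $\chi$ is progressively measurable and $\mathcal E=\E\int_0^T\chi_s^2\,ds<\infty$. Let $\zeta=\int_0^tg(s)\cdot dW^1_s$, where $g$ is deterministic, of class $C^1$, and orthogonal to $\mathbf n$ at all times. Then every measurable function $\psi$ of the paths $(W^0,O)$ satisfies
$$\E(\zeta-\psi)^2\ge e^{-1-\mathcal E}\,\E\zeta^2 .$$
\end{lemma}

\begin{proof}
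We may assume $\varsigma^2=\E\zeta^2>0$. Put $Z=(W^0,W^1+\mathbf n\int_0^\cdot\chi_s\,ds)$. Since $g\perp\mathbf n$, we have $\zeta-\psi=\Psi(Z)$, where
$$\Psi(z)=\int_0^tg\cdot dz^1-\psi(z^0,\mathbf n\cdot z^1)$$
and the integral is defined by parts. Under Wiener measure the two terms of $\Psi$ are independent, and the first is $N(0,\varsigma^2)$. So for $a>0$ the Wiener integral of $e^{-a\Psi^2}$ is at most $(1+2a\varsigma^2)^{-1/2}$. The Gibbs variational inequality and the entropy bound give
$$a\,\E\Psi(Z)^2\ge\tfrac12\log(1+2a\varsigma^2)-\tfrac12\mathcal E .$$
Choose $a$ with $2a\varsigma^2=e^{1+\mathcal E}$. The right side is then at least $\frac12$.
\end{proof}

\section{Problem Formulation}

Let $\widetilde W^1,\dots,\widetilde W^N$ be standard real Brownian motions with a constant correlation matrix $Q_N$, whose eigenvalues are $\lambda^{Q_N}_1\ge\lambda^{Q_N}_2\ge\cdots\ge0$. As in \cite{XGH}, the state $X=(x^1,\dots,x^N)^\top$ starts from a deterministic vector $X_0$ and satisfies
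$$dx^i_t=\Big[Ax^i_t+Bu^i_t+\frac bN\sum_jm_{ij}x^j_t\Big]dt+\sigma\,d\widetilde W^i_t .$$
The social cost is
$$J^N_{soc}(u)=\frac12\E\int_0^T\big[Q|(I-\Gamma K)X_t|^2+R|u_t|^2\big]dt+\frac12Q_T\E|X_T|^2 ,$$
where $Q,Q_T\ge0$ and $R>0$. We assume $B\sigma\ne0$ throughout, since otherwise a deterministic control is optimal.

The vector $\widetilde W$ is a linear image of a standard Brownian motion of dimension $\operatorname{rank}Q_N$. We split this Brownian motion, in any orthonormal basis, into $d\ge0$ \emph{public signals} $W^0$ and the remaining coordinates $W^1$. Thus
$$\widetilde W=DW^0+HW^1,\qquad Q_N=DD^\top+HH^\top,\qquad |D|_N^2+|H|_N^2=1 .$$
Let $D_1,\dots,D_d$ be the columns of $D$, and put
$$\varepsilon_i=|H^\top e_i|\le1,\qquad \theta_N=\frac1N\|H\|_{op}^2\le\frac1N\sum_i\varepsilon_i^2 .$$
In \cite{XGH} the public signals are the first $d$ principal components. For that choice $\theta_N=\lambda^{Q_N}_{d+1}/N\le1/(d+1)$, because $\operatorname{tr}Q_N=N$.

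Let $\mathcal U^c$ be the set of controls that are progressively measurable for the completed filtration of $\widetilde W$ and satisfy $\E\int_0^T|u_t|^2dt<\infty$.

\begin{problemA}
Minimize $J^N_{soc}$ over $\mathcal U^c$.
\end{problemA}

Let $\mathcal U_{sd}$ consist of those $u\in\mathcal U^c$ for which each $u^i$ is progressively measurable for the completed filtration $\mathcal G^i_t=\sigma(x^i_s,W^0_s:s\le t)$. For $d=0$, each agent sees only its own state. The loss per agent and the least loss are
$$\cL_N(u)=\frac1N\Big(J^N_{soc}(u)-\inf_{\mathcal U^c}J^N_{soc}\Big),\qquad \cL_N^*=\inf_{u\in\mathcal U_{sd}}\cL_N(u).$$

\begin{problemB}
Given a sequence of systems with fixed coefficients and $N\to\infty$, find strategies in $\mathcal U_{sd}$ whose loss tends to zero.
\end{problemB}

Problem (P2) is solvable exactly when $\cL_N^*\to0$. Strategies in $\mathcal U_{sd}$ may be nonlinear and may use $M_N$ and $Q_N$. Our lower bounds therefore also cover the privacy-preserving strategies of \cite{XGH}, which may use only limit data.

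\section{Optimal centralized control}

Put $\kappa=B/R$ and $\beta=B^2/R$, and define the polynomials
\begin{equation}\label{w}
\gamma(\lambda)=\beta Q_T-A-b\lambda,\qquad w(\lambda)=\beta\big[Q(1-\Gamma\lambda)^2+2(A+b\lambda)Q_T-\beta Q_T^2\big].
\end{equation}
Let $\omega\ge0$ be given by $\omega^2=\gamma^2+w=(A+b\lambda)^2+\beta Q(1-\Gamma\lambda)^2$, and set
$$\sS_\tau=\frac{\sinh\omega\tau}{\omega},\qquad \sC_\tau=\cosh\omega\tau,\qquad \sX_\tau=\sC_\tau+\gamma\sS_\tau,\qquad h_\tau=\frac{\sS_\tau}{\sX_\tau}.$$
The functions $\sS$ and $\sC$ are entire in $(\tau,\omega^2)$. Since $\gamma\ge-\omega$, we have $\sX_\tau>0$ for $\tau\ge0$. Differentiation gives
\begin{equation}\label{hode}
\partial_\tau h=1-2\gamma h-wh^2,\qquad \partial_\tau\sX/\sX=\gamma+wh .
\end{equation}
Define the following elements of $\cA$, which depend smoothly on time:
$$\Pi_t=Q_T+\frac{w\,h_{T-t}}{\beta},\qquad F_t=A+b\lambda-\beta\Pi_t=-\gamma-wh_{T-t},\qquad \Phi_{t,s}=\exp\int_s^tF_r\,dr .$$
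The next proposition is the standard completion of squares. Compare \cite[Propositions 4.1 and 4.2]{XGH}, where the Riccati solution is half of ours.

\begin{proposition}\label{square}
For $u\in\mathcal U^c$ put $v_t=u_t+\kappa\Pi_t(K)X_t$. Problem (P1) is solved by $v=0$, and
$$\cL_N(u)=\frac R2\,\E\int_0^T|v_t|_N^2\,dt .$$
\end{proposition}

\begin{proof}
By \eqref{hode}, $\partial_t\Pi+2(A+b\lambda)\Pi-\beta\Pi^2+Q(1-\Gamma\lambda)^2=0$ and $\Pi_T=Q_T$. It\^o's formula for $X_t^\top\Pi_t(K)X_t$ then gives
$$2J^N_{soc}(u)=X_0^\top\Pi_0(K)X_0+\sigma^2\int_0^T\operatorname{tr}(\Pi_t(K)Q_N)\,dt+R\,\E\int_0^T|v_t|^2dt .$$
The feedback $v=0$ is admissible.
\end{proof}

For any $u\in\mathcal U^c$ we can write $X=\bar x+Y$, where $\bar x_0=X_0$, $Y_0=0$ and
\begin{equation}\label{split}
d\bar x_t=F_t(K)\bar x_t\,dt+\sigma D\,dW^0_t,\qquad dY_t=(F_t(K)Y_t+Bv_t)\,dt+\sigma H\,dW^1_t .
\end{equation}
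The process $\bar x$ is determined by the public signals. Agent $i$ therefore knows $Y^i$, and it needs $(\Pi_t(K)Y_t)_i$. Define
$$\mu_i(f)=H^\top f(K)e_i .$$
We have $|\mu_i(1)|=\varepsilon_i$ and, by Lemma \ref{calc}(i),
\begin{equation}\label{mu}
|\mu_i(f)-f(0)\mu_i(1)|\le\sqrt{\theta_N}\,\|f\| .
\end{equation}

For $\nu\in\cA^*$ with $\nu(1)=1$, let $G^\nu_{t,s}\in\cA$, $0\le s\le t\le T$, solve the linear equation
\begin{equation}\label{G}
\partial_sG^\nu_{t,s}=-F_sG^\nu_{t,s}+\nu(F_sG^\nu_{t,s}),\qquad G^\nu_{t,t}=\Pi_t-\nu(\Pi_t).
\end{equation}
With $\nu$ we associate a causal estimator acting on real paths $y$, and a measure of its error:
$$L^\nu_t(y)=\nu(\Pi_t)y_t+\int_0^t\nu(F_sG^\nu_{t,s})y_s\,ds,\qquad \Delta_i(\nu)=\int_0^T\!\!\int_0^t|\mu_i(G^\nu_{t,s})|^2ds\,dt .$$

\begin{proposition}\label{decomp}
We have $\nu(G^\nu_{t,s})=0$. For every $u\in\mathcal U^c$,
\begin{equation}\label{key}
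(\Pi_t(K)Y_t)_i=L^\nu_t(Y^i)+B\int_0^t(G^\nu_{t,s}(K)v_s)_i\,ds+\sigma\int_0^t\mu_i(G^\nu_{t,s})\cdot dW^1_s .
\end{equation}
If $\nu(1)=\nu'(1)=1$ and $\|\nu\|,\|\nu'\|\le\Lambda$, then $\|G^\nu_{t,s}\|\le C_\Lambda$ and
\begin{equation}\label{stab}
\|G^\nu_{t,s}-G^{\nu'}_{t,s}\|\le C_\Lambda\Big(|(\nu-\nu')(\Pi_t)|+\int_0^t|(\nu-\nu')(F_rG^\nu_{t,r})|\,dr\Big)\le C_\Lambda\|\nu-\nu'\| .
\end{equation}
Finally, $G^{\delta_0}_{t,s}=(\Pi_t-\Pi_t(0))\Phi_{t,s}$ and $L^{\delta_0}_t(y)=\Pi_t(0)y_t$.
\end{proposition}

\begin{proof}
Applying $\nu$ to \eqref{G} gives the first claim. By \eqref{split} and \eqref{G},
$$d_s\big(G^\nu_{t,s}(K)Y_s\big)=\nu(F_sG^\nu_{t,s})Y_s\,ds+G^\nu_{t,s}(K)\big(Bv_s\,ds+\sigma H\,dW^1_s\big).$$
Integration over $[0,t]$ gives \eqref{key}. The bounds follow from Gronwall's inequality, applied to \eqref{G} and to the difference of two such equations. The formulas for $\delta_0$ are verified by substitution.
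\end{proof}

\section{Asymptotically optimal decentralized controls}

We first recall the strategies of \cite{XGH}. The agents are given a graphon $M$ and functions $x_0,g_1,\dots,g_d\in L^2[0,1]$ in place of $M_N$, $X_0$ and $D$. They solve
\begin{equation}\label{ytilde}
d\tilde y_t=F_t(M)\tilde y_t\,dt+\sigma\sum_{j=1}^dg_j\,dW^{0,j}_t,\qquad\tilde y_0=x_0,
\end{equation}
and use
\begin{equation}\label{uhat}
\hat u^i_t=-\kappa\Pi_t(0)x^i_t-\kappa\big(\Upsilon(\Pi_t(M)-\Pi_t(0)I)\tilde y_t\big)_i .
\end{equation}
The squared model error is
$$\eta_N=(1+|X_0|_N^2)\|M^{[N]}-M\|_{op}^2+\|X_0^{[N]}-x_0\|_2^2+\sum_{j=1}^d\|D_j^{[N]}-g_j\|_2^2 .$$

\begin{theorem}\label{thm1}
For all $N$, $M_N$, $Q_N$ and all choices of public signals,
$$\cL_N(\hat u)\le C\big(\eta_N+|KH|_N^2\big)\le C(\eta_N+\theta_N).$$
If the first $d$ principal components are public, then
$$\cL_N(\hat u)\le C\Big(\eta_N+\frac{\lambda^{Q_N}_{d+1}}N\Big)\le C\Big(\eta_N+\frac1{d+1}\Big).$$
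\end{theorem}

The hypotheses of \cite[Theorem 5.1]{XGH} are $\eta_N\to0$ and \eqref{tail}, so that theorem is a special case.

The strategies \eqref{uhat} do not use $x^i$ to learn about the non-public noise of the other agents. To find what can be gained by doing so, we impose the following condition.

\begin{assumption}\label{ass1}
There is a constant $\Lambda$, independent of $N$, such that $\varepsilon_i>0$ and $\theta_N\le\Lambda\varepsilon_i^2$ for all $i$.
\end{assumption}

This holds with $\Lambda=1$ if the $\varepsilon_i$ are equal and positive. In particular, it holds for every $Q_N$ when $d=0$. It also holds if the $\varepsilon_i$ are bounded away from zero. Define
\begin{equation}\label{nui}
\nu_i(f)=\frac{\mu_i(f)\cdot\mu_i(1)}{\varepsilon_i^2},\qquad \Delta^N=\frac1N\sum_i\Delta_i(\nu_i),
\end{equation}
and consider the linear strategies
\begin{equation}\label{ucheck}
\check u^i_t=-\kappa\big[(\Pi_t(K)\bar x_t)_i+L^{\nu_i}_t(x^i-\bar x^i)\big].
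\end{equation}

\begin{theorem}\label{thm2}
Under Assumption \ref{ass1},
$$C_\Lambda^{-1}\Delta^N\le\cL_N^*\le\cL_N(\check u)\le C_\Lambda\Delta^N .$$
\end{theorem}

Whether $\Delta^N$ tends to zero can be decided without solving \eqref{G}. For polynomials $f,g$ put
$$\cR_N(f,g)=\frac1N\sum_i|\mu_i(f)\wedge\mu_i(g)|^2 .$$
This is a polynomial in the entries of $K$ and $HH^\top$, because $\mu_i(f)\cdot\mu_i(g)=(f(K)HH^\top g(K))_{ii}$.

We call the coefficients \emph{regular} if either $b\ne0$ and the polynomial $w$ of \eqref{w} has at most one zero in $[-1,1]$, or $b=0$ and $w$ is one-to-one on $[-1,1]$. Zeros are counted without multiplicity. For instance, the coefficients are regular if $b\ne0$, $Q>0$ and $Q_T=0$, or if $b=0$, $Q>0$ and $0<|\Gamma|\le1$.

\begin{theorem}\label{thm3}
Let Assumption \ref{ass1} hold. The number $d$ may depend on $N$, and the data need not converge.
\begin{enumerate}
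\item[(i)] If $b=0$, Problem (P2) is solvable if and only if $\cR_N(w^k,1)\to0$ for all $k\ge1$.
\item[(ii)] If $b\ne0$, Problem (P2) is solvable if and only if $\cR_N(w\lambda^k,1)\to0$ and $\cR_N(w\lambda^k,\lambda)\to0$ for all $k\ge0$.
\item[(iii)] For regular coefficients, Problem (P2) is solvable if and only if $\cR_N(\lambda^k,1)\to0$ for all $k\ge1$. When $d=0$, this condition reads
$$\frac1N\sum_{i=1}^N\Big[(K^kQ_NK^k)_{ii}-\big((K^kQ_N)_{ii}\big)^2\Big]\longrightarrow0\qquad\text{for all }k\ge1 .$$
\end{enumerate}
\end{theorem}

The last condition says that the $k$-step network average $(K^k\widetilde W)_i$ of the noise is, on average over $i$, asymptotically a multiple of the agent's own noise $\widetilde W^i$.

The proofs rest on four lemmas.

\begin{lemma}\label{approx}
For $t\in[0,T]$, $\ \E|\bar x_t-\Upsilon\tilde y_t|_N^2+\E|\Pi_t(K)\bar x_t-\Upsilon\Pi_t(M)\tilde y_t|_N^2\le C\eta_N$.
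\end{lemma}

\begin{proof}
Since $|D|_N\le1$, we have $\E|\bar x_t|_N^2\le C(1+|X_0|_N^2)$. The difference $y=\bar x^{[N]}-\tilde y$ satisfies
$$dy_t=\big[F_t(M)y_t+(F_t(M^{[N]})-F_t(M))\bar x^{[N]}_t\big]dt+\sigma\sum_j(D_j^{[N]}-g_j)\,dW^{0,j}_t .$$
Lemma \ref{calc}(ii), the It\^o isometry and Gronwall's inequality give $\E\|y_t\|_2^2\le C\eta_N$. A second use of Lemma \ref{calc}(ii) gives the same bound for $\Pi_t(M^{[N]})\bar x^{[N]}_t-\Pi_t(M)\tilde y_t$. Now apply $\Upsilon$ and use \eqref{step}.
\end{proof}

\begin{lemma}\label{upper}
Let $\nu_i'\in\cA^*$ satisfy $\nu_i'(1)=1$ and $\|\nu_i'\|\le\Lambda$. Let $z,p$ be continuous $\R^N$-valued processes adapted to $W^0$, with $\E|z_t-\bar x_t|_N^2+\E|p_t-\Pi_t(K)\bar x_t|_N^2\le\eta$ for all $t$. Then the feedback $u^i_t=-\kappa[p^i_t+L^{\nu_i'}_t(x^i-z^i)]$ defines an element of $\mathcal U_{sd}$, and
$$\cL_N(u)\le C_\Lambda\Big(\eta+\frac1N\sum_i\Delta_i(\nu_i')\Big).$$
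\end{lemma}

\begin{proof}
The closed loop is a linear equation with bounded causal coefficients and square integrable input. Picard iteration gives a unique square integrable strong solution, so $u\in\mathcal U_{sd}$. Write $G^i=G^{\nu_i'}$. By \eqref{key},
$$\frac{v^i_t}\kappa=(\Pi_t(K)\bar x_t-p_t)_i+L^{\nu_i'}_t(z^i-\bar x^i)+B\int_0^t(G^i_{t,s}(K)v_s)_i\,ds+\sigma\int_0^t\mu_i(G^i_{t,s})\cdot dW^1_s .$$
Square, average over $i$, and apply Lemma \ref{calc}(i) to the third term. This gives
$$\E|v_t|_N^2\le C_\Lambda\Big(\eta+\int_0^t\E|v_s|_N^2\,ds+\frac1N\sum_i\int_0^t|\mu_i(G^i_{t,s})|^2ds\Big).$$
Gronwall's inequality for $\int_0^t\E|v_s|_N^2ds$ and Proposition \ref{square} complete the proof.
\end{proof}

\begin{lemma}\label{lower}
Let $u\in\mathcal U_{sd}$, $a_i=\E\int_0^T|v^i_t|^2dt$ and $\bar a=\frac1N\sum_ia_i$. For every $i$ such that $\varepsilon_i>0$ and $\theta_N\le\Lambda\varepsilon_i^2$,
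$$\Delta_i(\nu_i)\le C_\Lambda(a_i+\bar a).$$
\end{lemma}

\begin{proof}
By \eqref{mu},
\begin{equation}\label{mubound}
|\mu_i(f)|\le(1+\sqrt\Lambda)\,\varepsilon_i\|f\|,\qquad \|\nu_i-\delta_0\|\le\sqrt{\theta_N}/\varepsilon_i\le\sqrt\Lambda .
\end{equation}
Thus $\Delta_i(\nu_i)\le C_\Lambda\varepsilon_i^2$, and we may assume that $a_i+\bar a\le\varepsilon_i^2$.

Put $\mathbf n=\mu_i(1)/\varepsilon_i$ and $O=Y^i/(\sigma\varepsilon_i)$. The filtration $\mathcal G^i$ is generated by $(W^0,O)$. Solving \eqref{split} for $Y$ shows that $O_t=\mathbf n\cdot W^1_t+\int_0^t\chi_s\,ds$, where
$$\sigma\varepsilon_i\chi_t=Bv^i_t+B\int_0^t\big((F_t\Phi_{t,s})(K)v_s\big)_i\,ds+\sigma\int_0^t\mu_i(F_t\Phi_{t,s})\cdot dW^1_s .$$
Lemma \ref{calc}(i) and \eqref{mubound} yield
$$\E\int_0^T\chi_t^2\,dt\le C_\Lambda\frac{a_i+\bar a+\varepsilon_i^2}{\varepsilon_i^2}\le C_\Lambda .$$
Write $G=G^{\nu_i}$ and set
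$$\zeta_t=\sigma\int_0^t\mu_i(G_{t,s})\cdot dW^1_s,\qquad \psi_t=-\frac{u^i_t}\kappa-(\Pi_t(K)\bar x_t)_i-L^{\nu_i}_t(Y^i).$$
The variable $\psi_t$ is $\mathcal G^i_t$-measurable, and $\mu_i(G_{t,s})\cdot\mathbf n=\varepsilon_i\nu_i(G_{t,s})=0$. Hence Lemma \ref{entropy} applies. Together with \eqref{key}, it gives
$$\E\zeta_t^2\le C_\Lambda\E(\zeta_t-\psi_t)^2=C_\Lambda\E\Big|\frac{v^i_t}\kappa-B\int_0^t(G_{t,s}(K)v_s)_i\,ds\Big|^2\le C_\Lambda\big(\E|v^i_t|^2+a_i+\bar a\big).$$
It remains to integrate in $t$, since $\int_0^T\E\zeta_t^2dt=\sigma^2\Delta_i(\nu_i)$.
\end{proof}

The last lemma describes when the estimation error can vanish. For $\ell\in\cA^*$ write $\ell^w(f)=\ell(wf)$.

\begin{lemma}\label{algebra}
Let $\nu,\ell\in\cA^*$ satisfy $\nu(1)=1$, $\ell(1)=0$, and $\ell(G^\nu_{t,s})=0$ for all $0\le s\le t\le T$.
\begin{enumerate}
\item[(i)] If $b=0$, then $\ell(w^k)=0$ for all $k\ge1$.
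\item[(ii)] If $b\ne0$, then either $\ell=0$, or $\ell^w=\nu^w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $w\not\equiv0$. Write $h_\tau=\sum_{j\ge1}\sa_j\tau^j$. Taking $s=t$ gives
\begin{equation}\label{diag}
\ell^w(h_\tau)=0,\qquad\text{and so}\qquad\ell^w(\sa_j)=0\quad(j\ge1).
\end{equation}
By \eqref{hode}, $\sa_j$ is a polynomial in $(\gamma,w)$. It is homogeneous of weight $j-1$ when $\gamma$ has weight $1$ and $w$ has weight $2$. The coefficient of $w^j$ in $\sa_{2j+1}$ is that of $\tau^{2j+1}$ in $\tanh\tau$, which is nonzero. If $b=0$ then $\gamma$ is constant, and (i) follows from \eqref{diag} by induction.

Now let $b\ne0$, and use $\gamma$ as the variable in place of $\lambda$. Then $\omega^2$ is a quadratic with leading coefficient $c=1+\beta Q\Gamma^2/b^2\ge1$. Put $U(\tau,\rho)=\sS_\tau/\sX_\rho$. For a function of $(\tau,\rho)$, a subscript $j$ will denote the homogeneous part of order $j$ of its Taylor series at the origin. By homogeneity, $U_j=\gamma^{j-1}E_j(\tau,\rho)$ plus terms of lower degree in $\gamma$, where
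$$E(\tau,\rho)=\frac{\sinh(\sqrt c\,\tau)/\sqrt c}{\cosh(\sqrt c\,\rho)+\sinh(\sqrt c\,\rho)/\sqrt c}=\frac{\sinh(\sqrt c\,\tau)}{\sqrt c}\sum_{j\ge0}\se_j\frac{\rho^j}{j!},$$
$$\se_0=1,\quad \se_1=-1,\quad \se_2=2-c,\quad \se_3=5c-6,\quad \se_4=5c^2-28c+24 .$$
Since $\se_0\se_1\ne0$, no $E_j$ with $j\ge1$ is the zero polynomial.

If $c=1$, then $E(\tau,\tau)=(1-e^{-2\tau})/2$, so $\sa_j$ has degree exactly $j-1$. Hence $\ell^w=0$ by \eqref{diag}. As $\deg w\le1$ and $\ell(1)=0$, we get $\ell=0$. From now on $c>1$, so that $\deg w=2$.

Put $\tau=T-t$ and $\rho=T-s$, and write $F$ for $F_{T-\rho}=-\gamma-wh_\rho$. Set
$$V=\nu^w(U),\qquad Z=wU-V-\beta G^\nu_{t,s}.$$
We have $\partial_\rho U=FU$ and $\nu(Z)=0$. With \eqref{G}, this gives
\begin{equation}\label{Z}
\partial_\rho Z=FZ-\nu(FZ)+V\,(F-\nu(F)),\qquad Z(\tau,\tau)=0,\qquad \ell(Z)=\ell^w(U).
\end{equation}

\emph{Step 1: the case $\ell(\gamma)=0$.} The coefficient of $\rho^j$ in $F$ has degree at most $j+1$, and $V(0,0)=0$. By induction, \eqref{Z} shows that $Z_j$ has degree at most $j-1$ in $\gamma$. On the other hand, $wU_j$ has degree $j+1$, with leading coefficient $(c-1)E_j\ne0$. Since $\ell(wU_j-Z_j)=0$, induction gives $\ell(\gamma^{j+1})=0$ for all $j\ge1$. Thus $\ell=0$.

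\emph{Step 2: the case $\ell(\gamma)\ne0$.} Normalize so that $\ell(\gamma)=1$. Then $\ell(F)=-1$ by \eqref{diag}. If $\nu^w=0$, then $V=0$, $Z=0$ and $\ell^w(U)=0$, whence $\ell^w=0$ as claimed.

Otherwise let $n$ be the least integer with $\nu^w(\gamma^n)\ne0$. We shall reach a contradiction. The part of lowest order in $V$ is $\nu^w(\gamma^n)E_{n+1}$. By \eqref{Z}, $Z$ has no terms of order less than $n+2$. It follows that $\ell^w(\gamma^j)=0$ for $j\le n$ and that, with $z=\ell^w(\gamma^{n+1})$,
$$zE_{n+2}(\tau,\rho)=-\nu^w(\gamma^n)\int_\tau^\rho E_{n+1}(\tau,r)\,dr .$$
Therefore $z\ne0$, $E_{n+2}(\tau,\tau)=0$, and $\partial_\rho E_{n+2}$ is a constant multiple of $E_{n+1}$. The last fact means that $\se_{j+1}=\mathrm{const}\cdot\se_j$ for all nonnegative $j\in\{n,n-2,\dots\}$. This is impossible for $n\ge2$, because
$$\se_0\se_3-\se_1\se_2=4(c-1)\ne0,\qquad \se_1\se_4-\se_2\se_3=12(c-1)\ne0 .$$
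Moreover, $E_2(\tau,\tau)=-\tau^2$ and $E_3(\tau,\tau)=(1-c/3)\tau^3$. Only $n=1$ with $c=3$ remains.

\emph{Step 3: the case $n=1$, $c=3$.} Write $\omega^2=3\gamma^2-3p\gamma+4q$. Let $\gamma_1,\gamma_2$ be the complex roots of $\gamma^2-p\gamma+q$, and let $\gamma_3=p$. Then $\omega^2=q+3(\gamma-\gamma_1)(\gamma-\gamma_2)$ takes the values $q,q,4q$ at these nodes. Denote the divided differences of a polynomial $f$ at the nodes by $f[12]$ and $f[123]$, and apply them coefficientwise to power series in $\tau$. In this step $\sS$ and $\sC$ are evaluated at $\omega^2=q$. Put
$$\Theta=(\sC+\gamma_1\sS)(\sC+\gamma_2\sS)=\sC^2+p\,\sS\sC+q\,\sS^2=1+p\tau+2q\tau^2+\tfrac23pq\tau^3+O(\tau^4).$$
The doubling formulas give $h(\gamma_3)=\sS\sC/\Theta$. We then have
\begin{equation}\label{dd}
h[12]=-\frac{\sS^2}\Theta,\quad (\gamma h)[12]=\frac{\sS\sC}\Theta,\quad h[123]=0,\quad (\gamma h)[123]=h[12],\quad (\omega^2h)[123]=\frac{3\sS\sC}\Theta .
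\end{equation}
For distinct nodes, the first two identities are direct computations. The third follows from Newton's formula $h(\gamma_3)=(\gamma h)[12]+q\,h[123]$, and the last two from the Leibniz rule. All five extend to coinciding nodes by continuity in $(p,q)$.

By \eqref{hode}, the coefficients of $\gamma^{j-1}$ in $\sa_j$ for $j=1,\dots,6$ are $1,-1,0,1,-\frac45,-\frac25$. So $\sa_1,\sa_2,\gamma^2,\sa_4,\sa_5,\sa_6$ is a basis of the polynomials of degree at most $5$. By \eqref{diag} and \eqref{dd},
\begin{equation}\label{lw}
\ell^w(f)=z\,f[123]\qquad(\deg f\le5).
\end{equation}
We have $\ell(\Pi_t)=0$, and differentiating the hypothesis in $s$ gives $\ell(F_sG^\nu_{t,s})=0$. Adding a multiple of $\ell$ to $\nu$ therefore changes neither $G^\nu$ nor $n$. So we may assume that $\nu^w(\gamma^2)=-zp$.

Let $y(\tau)=V(\tau,\tau)=\nu^w(h_\tau)$. On the diagonal $\rho=\tau$ we have $\partial_\tau U=1-\gamma h$ and, by \eqref{Z}, $\partial_\tau Z=-y(F-\nu(F))$. Applying $\ell$ gives $y=\ell(\partial_\tau Z)=-\ell^w(\gamma h)$. By \eqref{dd} and \eqref{lw}, $y=-z\,h[12]+O(\tau^6)$. Using the basis above once more, we obtain
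\begin{equation}\label{nw}
y=z\,\sS^2/\Theta+O(\tau^6),\qquad \nu^w(f)=-z\,f[12]\quad(\deg f\le4).
\end{equation}
Next differentiate $y=\ell(\partial_\tau Z)$ along the diagonal. Since $\partial_\tau^2U=\omega^2U$, \eqref{Z} gives
$$y'=\ell^w(\omega^2h)-y\big(\ell(F^2)+\nu(F)\big)-\nu^w(1-\gamma h).$$
Here $\nu^w(1)=0$ and $\nu(F)=-\nu(\gamma)-y$. Also $\ell(F^2)=\ell(\omega^2)$, because $F^2=\omega^2+\partial_\rho F$ and $\ell(F)$ is constant. With $k=\ell(\omega^2)-\nu(\gamma)$, the identities \eqref{dd}--\eqref{nw} yield
$$y'=2z\,\sS\sC/\Theta+y^2-ky+O(\tau^5).$$
Differentiating \eqref{nw} instead gives $y'=2z\,\sS\sC/\Theta-y\Theta'/\Theta+O(\tau^5)$. As $y\sim z\tau^2$ with $z\neq0$, we conclude that
$$\Theta'+z\,\sS^2=k\Theta+O(\tau^3).$$
The constant terms give $k=p$. The terms in $\tau^2$ then give $2pq+z=2pq$, which contradicts $z\ne0$.
\end{proof}

We can now prove the three theorems.

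\begin{proof}[Proof of Theorem \ref{thm1}]
The strategy \eqref{uhat} is that of Lemma \ref{upper} with $\nu_i'=\delta_0$, $z_t=\Upsilon\tilde y_t$ and $p_t=\Upsilon\Pi_t(M)\tilde y_t$. By Lemma \ref{approx} we may take $\eta=C\eta_N$. Since $|G^{\delta_0}_{t,s}(\lambda)|\le C|\lambda|$,
$$\frac1N\sum_i|\mu_i(G^{\delta_0}_{t,s})|^2=|G^{\delta_0}_{t,s}(K)H|_N^2\le C|KH|_N^2 .$$
Finally, $|KH|_N^2\le|K|^2\theta_N\le\theta_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The upper bound follows from \eqref{mubound} and Lemma \ref{upper} with $\nu_i'=\nu_i$ and $\eta=0$. For the lower bound, average Lemma \ref{lower} over $i$ and use $\cL_N(u)=R\bar a/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\mathcal K$ be the set of symmetric bilinear forms $\fB$ on $\cA$ such that $\fB(1,1)=1$ and $0\le\fB(f,f)\le(1+\sqrt\Lambda)^2\|f\|^2$. With the topology of pointwise convergence, $\mathcal K$ is compact and metrizable. By \eqref{mubound}, it contains the forms $\fB_i(f,g)=\mu_i(f)\cdot\mu_i(g)/\varepsilon_i^2$. Each $\fB\in\mathcal K$ can be written as $\langle\mu(f),\mu(g)\rangle$ for a bounded linear map $\mu$ into a Hilbert space. Put $\nu=\fB(\cdot,1)$.

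Enumerate as $(f_j,f_j')$ the pairs of polynomials that appear in (i) if $b=0$, or in (ii) if $b\ne0$. Define
$$\varphi(\fB)=\int_0^T\!\!\int_0^t|\mu(G^\nu_{t,s})|^2ds\,dt,\qquad \psi(\fB)=\sum_j2^{-j}\frac{|\mu(f_j)\wedge\mu(f_j')|^2}{1+\|f_j\|^2\|f_j'\|^2}.$$
The series converges uniformly, so $\psi$ is continuous on $\mathcal K$. So is $\varphi$, by the first inequality in \eqref{stab} and dominated convergence. We claim that $\varphi$ and $\psi$ have the same zeros.

Suppose that $\varphi(\fB)=0$. For each vector $a\perp\mu(1)$, Lemma \ref{algebra} applies to $\ell=\langle a,\mu(\cdot)\rangle$. If $b=0$, it shows that every $\mu(w^k)$ is parallel to $\mu(1)$. If $b\ne0$, there are two possibilities. Either all these $\ell$ vanish, and then $\mu$ has rank one. Or $\nu^w$ and all the $\ell^w$ vanish, and then $\mu$ vanishes on $w\cA$. In every case $\psi(\fB)=0$.

Conversely, suppose that $\psi(\fB)=0$. Since $\langle\mu(G^\nu_{t,s}),\mu(1)\rangle=\nu(G^\nu_{t,s})=0$, it suffices to show that $\mu(G^\nu_{t,s})$ is parallel to $\mu(1)$.
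\begin{itemize}
\item If $b=0$, then $\Pi_t$ and $F_t$ are smooth functions of $w$. So they, and hence $G^\nu_{t,s}$, lie in the closed subalgebra generated by $1$ and $w$. The map $\mu$ sends this subalgebra into $\R\mu(1)$.
\item If $b\ne0$ and $\mu$ vanishes on $w\cA$, then so does $\nu$. Hence \eqref{G} is solved by $(\Pi_t-Q_T)\Phi_{t,s}\in w\cA$, and $\mu(G^\nu_{t,s})=0$.
\item If $b\ne0$ and some $\mu(w\lambda^k)$ is nonzero, then $\mu(\lambda)$ and all the $\mu(w\lambda^j)$ are parallel to $\mu(1)$. The polynomials $1$, $\lambda$ and $w\lambda^j$ span all polynomials, so $\mu$ has rank one.
\end{itemize}
This proves the claim.

The nonnegative continuous functions $\varepsilon^2\varphi(\fB)$ and $\varepsilon^4\psi(\fB)$ therefore have the same zeros on the compact space $[0,1]\times\mathcal K$. Consequently, for every $a>0$, each of them is bounded by $a$ plus a constant multiple of the other. So their averages over the points $(\varepsilon_i,\fB_i)$ tend to zero together. The first average is $\Delta^N$. The second tends to zero exactly when $\cR_N(f_j,f_j')\to0$ for every $j$. Theorem \ref{thm2} now gives (i) and (ii).

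For (iii), note that $\cR_N(f,1)^{1/2}$ is a seminorm on $C[-1,1]$ which vanishes on constants. It is bounded by $|f(K)H|_N\le\|f\|_\infty$. The functions $f$ with $\cR_N(f,1)\to0$ thus form a uniformly closed subspace containing $1$. If (P2) is solvable, this subspace contains the algebra $\R[w]$ when $b=0$, and the algebra $\R+w\R[\lambda]$ when $b\ne0$. For regular coefficients that algebra separates the points of $[-1,1]$. By the Stone--Weierstrass theorem, the subspace contains every $\lambda^k$.

For the converse, decompose $\mu_i(f)$ and $\mu_i(g)$ along $\mu_i(1)$ and its orthogonal complement. By \eqref{mubound},
$$\cR_N(f,g)\le C_\Lambda\big(\|g\|^2\cR_N(f,1)+\|f\|^2\cR_N(g,1)\big).$$
Hence the condition in (iii) implies those in (i) and (ii).
\end{proof}

We close the section with two examples. The first shows the range of Theorem \ref{thm1}, and the second shows that its rate in $d$ is optimal when $bQ_T\neq Q\Gamma$.

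\begin{example}\label{ex1}
Let $Q^{[N]}$ be the step graphon of $Q_N$. Suppose that $M^{[N]}\to M$ and $Q^{[N]}\to\cQ$ in operator norm, and that $X_0^{[N]}\to x_0$. The operator $\cQ$ is nonnegative with trace at most $1$. Let $(\lambda_j,f_j)$ be its orthonormal eigenpairs, in decreasing order.

Fix a finite $d\le\operatorname{rank}\cQ$. The matrix $V_N=[\langle Q^{[N]}f_j,f_k\rangle]_{j,k\le d}$ tends to $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For large $N$, take the public signals $W^0=V_N^{-1/2}(\langle\widetilde W^{[N]},f_j\rangle)_{j\le d}$. Then
$$D_j^{[N]}=\sum_k(V_N^{-1/2})_{jk}Q^{[N]}f_k\to g_j:=\sqrt{\lambda_j}f_j,\qquad \theta_N=\Big\|Q^{[N]}-\sum_jD_j^{[N]}\otimes D_j^{[N]}\Big\|_{op}\to\lambda_{d+1}.$$
Hence $\limsup_N\cL_N(\hat u)\le C\lambda_{d+1}$. So $\hat u$ solves (P2) if $d=\operatorname{rank}\cQ<\infty$, and also if $\cQ$ has infinite rank and $d\to\infty$ slowly enough.

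For instance, let all off-diagonal entries of $Q_N$ equal $\varrho\in(0,1)$. Then \eqref{tail} fails for every fixed $d$. Yet one principal component gives $\theta_N=(1-\varrho)/N$.
\end{example}

\begin{example}\label{ex2}
With exact data we have $\eta_N=0$, so $d$ principal components always give $\cL_N^*\le C/(d+1)$. Suppose that $bQ_T\ne Q\Gamma$. Then $w'(0)\ne0$, so $\partial_\lambda\Pi_t(0)$ does not vanish identically in $t$. We show that for every $d$ there are systems, with $N$ arbitrarily large, in which \emph{every} choice of $d$ public signals gives $\cL_N^*\ge C^{-1}/(d+1)$.

Let $n_0$ be a large constant, and let $n$ be the power of two in $[n_0(d+1),2n_0(d+1))$. Let $\sH$ be the Sylvester--Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and satisfies $\sH^2=nI$. For $N$ a multiple of $n$, split the agents into $n$ equal groups, with $N\times n$ membership matrix $S$. Put $M_N=S\sH S^\top$ and $\widetilde W=SW$, where $W$ is a standard Brownian motion in $\R^n$.

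A choice of public signals is an orthogonal matrix $(V_0,V_1)$ with $W^0=V_0^\top W$ and $H=SV_1$. Hence $\theta_N\le1/n$. Since $KS=S\sH/n$, an agent $i$ of group $j$ has $\mu_i(f)=V_1^\top f(\sH/n)e_j$.

The vectors $\hat e_j=\sH e_j/\sqrt n$ form an orthonormal basis, so $\sum_j(|V_0^\top e_j|^2+|V_0^\top\hat e_j|^2)=2d$. For at least half of the groups, the summand is at most $4/n_0$. Also $|e_j\cdot\hat e_j|=n^{-1/2}$. For these groups and large $n_0$, we have $\varepsilon_i^2\ge\frac12$, and the squared distance from $V_1^\top\hat e_j$ to $\R V_1^\top e_j$ is at least $\frac12$.

The eigenvalues of $\sH/n$ are $\pm n^{-1/2}$. So $f(\sH/n)=aI+f'(\xi)\sH/n$ for some real $a$ and some $|\xi|\le n^{-1/2}$, and therefore $|\mu_i(f)|^2\ge f'(\xi)^2/(2n)$. For $f=G^{\nu_i}_{t,s}$, \eqref{stab} and \eqref{mubound} give
$$f'(\xi)=\partial_\lambda\Pi_t(0)\,\Phi_{t,s}(0)+O(n^{-1/2}).$$
For large $n_0$ it follows that $\Delta_i(\nu_i)\ge C^{-1}/n$ for at least half of the agents. Summing Lemma \ref{lower}, with $\Lambda=1$, over these agents proves the claim.
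\end{example}

\section{Own-state information case}

In this section $d=0$. Thus $HH^\top=Q_N$, $\varepsilon_i=1$, and Assumption \ref{ass1} holds with $\Lambda=1$. The strategies \eqref{ucheck} use $M_N$ and $Q_N$. We now replace these matrices by their limits.

\begin{assumption}\label{ass2}
There are graphons $M,\cQ$ and a function $x_0\in L^2[0,1]$ such that $\|M^{[N]}-M\|_{op}$, $\|Q^{[N]}-\cQ\|_{op}$ and $\|X_0^{[N]}-x_0\|_2$ tend to zero.
\end{assumption}

Let $NK^\circ$ and $Q^\circ$ be the matrices of the averages of $M$ and $\cQ$ over the cells $P_i\times P_j$. The solution $\tilde y$ of \eqref{ytilde} is now deterministic. Define
$$\nu_i^\circ(f)=f(0)+e_i^\top(f(K^\circ)-f(0)I)Q^\circ e_i,\qquad u^{\circ,i}_t=-\kappa\Big[(\Upsilon\Pi_t(M)\tilde y_t)_i+L^{\nu_i^\circ}_t\big(x^i-(\Upsilon\tilde y)_i\big)\Big].$$
Apart from the coefficients, $N$ and $i$, this rule uses only $M$, $\cQ$, $x_0$ and the path of $x^i$.

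With the eigenpairs $(\lambda_j,f_j)$ of $\cQ$, put $\phi=(\sqrt{\lambda_j}f_j)_j\in L^2([0,1];\ell^2)$, and let $M$ act on $\phi$ componentwise. Then $\cQ(\alpha,\alpha')=\langle\phi(\alpha),\phi(\alpha')\rangle$. We have $|\phi|\le1$ almost everywhere, because $|(\Upsilon\phi)_i|^2=Q^\circ_{ii}\le1$ and the cell averages converge to $\phi$ in $L^2$. Define a bilinear form $r_\alpha$ on polynomials by
$$r_\alpha(1,1)=1,\qquad r_\alpha(\lambda^k,\lambda^l)=\langle M^k\phi(\alpha),M^l\phi(\alpha)\rangle\quad(k+l\ge1).$$

\begin{theorem}\label{thm4}
Let $d=0$ and let Assumption \ref{ass2} hold.
\begin{enumerate}
\item[(i)] We have $\cL_N(u^\circ)\le C\big(\cL_N^*+\eta_N+\|Q^{[N]}-\cQ\|_2^2\big)$, and the last two terms tend to zero. Thus $u^\circ$ solves Problem (P2) whenever that problem is solvable.
\item[(ii)] For all polynomials $f,g$,
$$\cR_N(f,g)\longrightarrow\int_0^1\big[r_\alpha(f,f)r_\alpha(g,g)-r_\alpha(f,g)^2\big]d\alpha .$$
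So solvability is determined, through Theorem \ref{thm3}, by $M$, $\cQ$ and the coefficients. If it fails, then $\liminf_N\cL_N^*>0$.
\item[(iii)] Problem (P2) is solvable if almost every $\alpha$ satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] $M^k\phi(\alpha)=0$ for all $k\ge1$;
\item[(b)] $|\phi(\alpha)|=1$, and $M^k\phi(\alpha)\in\R\,\phi(\alpha)$ for all $k\ge1$.
\end{enumerate}
For regular coefficients, this is also necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both $Q^{[N]}$ and $\cQ$ are nonnegative with trace at most $1$. The squared Hilbert--Schmidt norm is at most the product of the trace norm and the operator norm. Hence $\|Q^{[N]}-\cQ\|_2^2\le2\|Q^{[N]}-\cQ\|_{op}\to0$. Clearly $\eta_N\to0$ as well.

Lemma \ref{calc}(i) gives $\|\nu_i^\circ\|\le2$. We also have
$$(\nu_i-\nu_i^\circ)(f)=e_i^\top(f(K)-f(K^\circ))HH^\top e_i+e_i^\top(f(K^\circ)-f(0)I)(Q_N-Q^\circ)e_i .$$
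In absolute value, the first term is at most $|H^\top(f(K)-f(K^\circ))e_i|$ and the second is at most $\|f\|\,|(Q_N-Q^\circ)e_i|_N$. Averaging over cells increases neither the operator norm nor the $L^2$ norm of a kernel. Lemma \ref{calc}(iii) therefore gives
$$\frac1N\sum_i\|\nu_i-\nu_i^\circ\|^2\le C\big(\|M^{[N]}-M\|_{op}^2+\|Q^{[N]}-\cQ\|_2^2\big).$$
By \eqref{stab} and \eqref{mubound}, $\Delta_i(\nu_i^\circ)\le2\Delta_i(\nu_i)+C\|\nu_i-\nu_i^\circ\|^2$. Now combine Lemmas \ref{approx} and \ref{upper} with the bound $\Delta^N\le C\cL_N^*$ of Theorem \ref{thm2}.

(ii) Let $k\ge1$ and $l\ge0$. For $V\in L^2([0,1]^2)$, let $\mathcal D(M,V)$ be the diagonal of the composed kernel $M^kVM^l$. Explicitly,
$$\mathcal D(M,V)(\alpha)=\begin{cases}\int M^k(\alpha,\alpha')V(\alpha',\alpha)\,d\alpha',&l=0,\\[2pt]
\iint M^k(\alpha,\alpha')V(\alpha',\alpha'')M^l(\alpha'',\alpha)\,d\alpha'd\alpha'',&l\ge1.\end{cases}$$
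The kernels of positive powers of a graphon are bounded by $1$, so $\|\mathcal D(M,V)\|_2\le\|V\|_2$ for every graphon $M$. If $V=\psi\otimes\psi'$ with bounded $\psi,\psi'$, then $\mathcal D(M,V)=(M^k\psi)(M^l\psi')$. This is continuous as a map from graphons with the operator norm into $L^2$. By linearity and density, the same continuity holds for every $V$.

It follows that $\mathcal D(M^{[N]},Q^{[N]})\to\mathcal D(M,\cQ)$ in $L^2$. The left side equals $(K^kQ_NK^l)_{ii}$ on $P_i$. Expanding $\cQ$ in its eigenfunctions shows that the right side is $r_\alpha(\lambda^k,\lambda^l)$. This proves the convergence of $\cR_N(f,g)$. The last assertion follows by applying Theorem \ref{thm3} along subsequences.

(iii) Under (a) or (b) the form $r_\alpha$ has rank one, so all the limits in (ii) vanish. Conversely, suppose that the coefficients are regular and (P2) is solvable. By (ii) and Theorem \ref{thm3}(iii),
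$$\int_0^1\big[|M^k\phi|^2-\langle M^k\phi,\phi\rangle^2\big]d\alpha=0\qquad(k\ge1).$$
Since $|\phi|\le1$, the integrand is nonnegative. It vanishes at $\alpha$ only if $M^k\phi(\alpha)=0$, or if $|\phi(\alpha)|=1$ and the two vectors are parallel.
\end{proof}

In case (a), asymptotically no noise reaches the agent through the network. In case (b), the noise that reaches it is a multiple of its own noise. The two correlation matrices used as examples in \cite{XGH} behave differently in this respect.

\begin{example}
Assume that the graphs and the initial states converge as in Assumption \ref{ass2}.
\begin{enumerate}
\item[(1)] Let the off-diagonal entries of $Q_N$ be $1-\frac1{2N}$, as in \cite[Example 5.2]{XGH}. Then $\phi\equiv1$ is scalar and (b) holds. For every $M$, Problem (P2) is solvable without any public signal.
\item[(2)] Let $(Q_N)_{ij}=\cos(\pi(i-j)/N)$, as in \cite[Example 5.1]{XGH}. Then $\phi(\alpha)=(\cos\pi\alpha,\sin\pi\alpha)$. If $M=\cQ$, then $M^k\phi=2^{-k}\phi$ and own-state information suffices. If $M\equiv1$, then $M\phi=(0,2/\pi)$, which is parallel to $\phi(\alpha)$ only at $\alpha=\frac12$. For regular coefficients, the loss of all own-state strategies is then bounded away from zero for large $N$.
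\item[(3)] Let the off-diagonal entries of $Q_N$ be a fixed $\varrho\in(0,1)$. Then $\phi\equiv\sqrt\varrho<1$. For regular coefficients, own-state information suffices if and only if $\int_0^1M(\alpha,\alpha')\,d\alpha'=0$ for almost every $\alpha$.
\end{enumerate}
\end{example}

\section{Conclusions and future work}

For the scalar model of \cite{XGH}, we have replaced the requirement that almost all noise be public by a bound valid for every correlation matrix. Under Assumption \ref{ass1}, which covers every own-state problem, we have found the least decentralized loss up to constant factors and characterized when it vanishes.

Three questions remain. We have not determined the exact limit of $\cL_N^*$ when it stays positive. We have no necessary and sufficient condition when $d\ge1$ and Assumption \ref{ass1} fails, a case in which some agents have very little non-public noise and signalling to them may be cheap. Finally, Lemma \ref{algebra} relies on the scalar Riccati equation, so vector states will need a different argument.

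\end{document}
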